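\documentclass[10pt,conference,compsocconf,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{corollary}{{\bf Corollary}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{cond}{Condition}

\title{The Clique Approximation for Locally Chordal CSMA Networks:
Exponential Accuracy up to a Sharp Load Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The size $n$ clique approximation is a closed form, one-hop formula for the
back-off rates of an ideal CSMA network. It is known to achieve the target
throughputs when the entire conflict graph is chordal. We bound its error at a
link for which only the $r$-hop neighborhood is chordal ($r\geq 2$), while the
rest of the graph and the rates of the links at distance $r$ or more are
arbitrary.

If the targets of each link and its neighbors sum to at most $\rho<1$, the
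logarithmic throughput error is at most $\rho^{r-1}/(1-\rho)$, for all degrees
and clique sizes. The threshold one is sharp: for $\rho>1$ no deterministic local
rule without link identifiers can guarantee more than a fraction $1/\rho$ of the
targets, even on graphs of arbitrarily large girth.

A second bound holds for all achievable targets and contains the chordal
exactness theorem as a special case. On claw-free and unit disk graphs it gives
an error that is exponentially small in $r$ at any fixed fraction of capacity
below one. Among the hereditary graph classes that exclude some induced star, the
worst-case error vanishes as $r$ grows, for every fixed slack in the clique
constraints, if and only if induced trees grow subexponentially.
\end{abstract}

\section{Introduction}
In a carrier sense multiple access (CSMA) network each link controls its share of
the medium through its back-off rate. The ideal CSMA model \cite{boorstyn}
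represents interference by a conflict graph and has a product form steady state.
Its set $\Gamma$ of achievable throughput vectors is known \cite{jiang}, and each
vector in $\Gamma$ is achieved by exactly one vector of rates \cite{vandeven}. In
general the required rate of a link depends on the whole network, which motivates
the search for local formulas.

Yun, Shin and Yi \cite{yun} obtained such a formula from the Bethe free energy.
It is exact on trees. Van Houdt \cite{vh_ton} found the exact rates for chordal
conflict graphs. In \cite{vh_free} he introduced the size $k_{max}$ clique
approximation for arbitrary graphs, identified it with a Kikuchi approximation,
and proved that it is exact on chordal graphs when $k_{max}$ equals the number of
links $n$. Swamy et al.\ \cite{swamy} proved this exactness independently. On
other graphs both papers assess the accuracy by simulation. The exactness theorem
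no longer applies once the graph has a single hole (a chordless cycle of length
at least four), however long or remote.

The aim of this paper is to determine when \emph{local} chordality is enough.
Consider a link whose $r$-hop neighborhood is chordal, and call the sum of the
targets of a link and its neighbors its \emph{neighborhood load}. We make four
contributions.

First, if the neighborhood loads are at most $\rho<1$, the logarithmic throughput
error of the link is at most $\rho^{r-1}/(1-\rho)$ (Theorem \ref{th:main}). When
all $r$-hop neighborhoods are chordal and $r$ is large enough, the back-off rates
are also exponentially close to the exact ones (Corollary \ref{cor:rates}).

Second, for arbitrary achievable targets we bound the error by an exponentially
decaying factor times the number of depth $r-1$ nodes that an induced tree can
have (Theorem \ref{th:growth}). The constants depend only on the neighborhood
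loads and the slack in the clique constraints. This recovers the exactness
theorem of \cite{vh_free,swamy} and covers claw-free and unit disk graphs.

Third, the load threshold is optimal. For $\rho>1$ every deterministic rule that
sees a bounded number of hops, and no link identifiers, fails on some graph of
arbitrarily large girth (Theorem \ref{th:local}).

Fourth, the dependence on induced trees is necessary. For hereditary classes that
exclude some induced star, subexponential growth of induced trees characterizes
when the worst-case error vanishes for every fixed clique slack (Theorem
\ref{th:classes}).

Section \ref{sec:model} describes the model and Section \ref{sec:rec} derives a
recursion for the error. The upper bounds are in Sections \ref{sec:load} and
\ref{sec:all}, their converses in Section \ref{sec:sharp}, and Section
\ref{sec:conc} concludes.

We close this section with related work on the hard-core model, which has the
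same distribution as ideal CSMA. Kelly \cite{kelly} located its phase transition
on the $\Delta$-regular tree, at throughput $1/\Delta$ and a critical rate of
about $e/\Delta$. Theorem \ref{th:local} builds on this instability. Weitz
\cite{weitz} proved correlation decay below the critical rate on all graphs of
maximum degree $\Delta$. Within that range of rates, tree computations are known
to be accurate under girth assumptions \cite{bg,ehsvy}, and the model can be
sampled with prescribed marginals \cite{exchange}. These results restrict the
rates, whereas our hypothesis, which is the usual sufficient condition for
maximal scheduling \cite{wu}, restricts only the targets. The rates in a clique
of load $\rho$ sum to $\rho/(1-\rho)$, so they can exceed the critical rate by an
arbitrary factor. For line graphs, the closest precursor of Theorem
\ref{th:growth} is the approximate independence theorem of Kahn and Kayll
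\cite{kk} for random matchings with marginals in a shrunken matching polytope.
Dong and Jain \cite{dj} recently gave optimal girth-dependent bounds for the
Bethe permanent. These concern the normalizing constant rather than individual
marginals. The structure of locally chordal graphs is studied in \cite{akk}.

\section{System model}\label{sec:model}
Let $G=(V,E)$ be a conflict graph on $n$ links. We write $N(v)$ for the set of
neighbors of $v$ and $N[v]=N(v)\cup\{v\}$. Let $\Omega\subseteq\{0,1\}^n$ consist
of the indicator vectors of the independent sets. With back-off rates $\nu_v>0$,
the steady state probability of $x\in\Omega$ is proportional to
$\prod_v\nu_v^{x_v}$. The throughput $\theta_v$ is the probability that $x_v=1$,
and $\Gamma$ is the interior of the convex hull of $\Omega$.

For a target vector $\phi$ we write $\phi(S)=\sum_{v\in S}\phi_v$, so the
neighborhood load of $v$ is $\phi(N[v])$. We always assume that $\phi_v>0$ for
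all $v$ and $\phi(K)<1$ for all cliques $K$. This holds for every
$\phi\in\Gamma$. The size $n$ clique approximation \cite[Section V]{vh_free} is
\begin{equation}\label{eq:rule}
\hat\nu_v=\phi_v\prod_{\text{cliques }K\ni v}\ \prod_{S:\,v\in S\subseteq K}
\bigl(1-\phi(S)\bigr)^{(-1)^{|K|-|S|+1}}.
\end{equation}
It depends only on the subgraph induced by $N[v]$ and the targets in it.

Our upper bounds concern a link $i$ and an integer $r\geq 2$ that meet the
following condition. Here $d(v)$ is the distance from $i$ to $v$ in $G$.

\begin{cond}\label{cond:local}
The ball $B=\{v: d(v)\leq r\}$ induces a chordal graph, and $\nu_v=\hat\nu_v$ for
every link with $d(v)\leq r-1$.
\end{cond}

Links with $d(v)\leq r-1$ are called \emph{inner}. The other links may use
\eqref{eq:rule} or any other rates.

\section{A recursion for the error}\label{sec:rec}
Assume Condition \ref{cond:local}. The nodes of a chordal graph can be ordered,
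starting from any given node, so that the earlier neighbors of each node form a
clique \cite{ty}. Fix such an order $<$ on $B$ that starts at $i$. For $v\in B$
let $S_v$ and $C_v$ be its sets of earlier and later neighbors in $B$, and put
\[
t_v=1-\phi(S_v),\qquad p_v=\phi_v/t_v\in(0,1).
\]
In particular $C_i=N(i)$ and $p_i=\phi_i$. We often use the defining property in
this form:
\begin{equation}\label{eq:peo}
u<w\ \text{ and }\ C_u\cap C_w\neq\emptyset\quad\Longrightarrow\quad w\in C_u.
\end{equation}

\begin{lemma}\label{lem:rule}
Every inner link $v$ satisfies
$\hat\nu_v=\frac{p_v}{1-p_v}\prod_{c\in C_v}(1-p_c)^{-1}$.
\end{lemma}
\begin{proof}
Let $F(S)=\ln(1-\phi(S))$ for cliques $S\ni v$, and $F(S)=0$ otherwise. Since
$N[v]\subseteq B$, \eqref{eq:rule} says that $\ln(\phi_v/\hat\nu_v)$ is the sum of
$\sum_{S\subseteq K}(-1)^{|K|-|S|}F(S)$ over the nonempty cliques $K\subseteq B$.
The cliques with last link $c$ are the subsets of $S_c\cup\{c\}$ that are not
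subsets of $S_c$. By M\"obius inversion they contribute
$F(S_c\cup\{c\})-F(S_c)$. This equals $\ln(t_v-\phi_v)$ for $c=v$, equals
$\ln(1-p_c)$ for $c\in C_v$, and is zero otherwise.
\end{proof}

Now condition on any feasible state of the links outside $B$. The links in $B$
then have a product form distribution with rates $\nu'_v\in\{0,\nu_v\}$, where
$\nu'_v=\hat\nu_v$ for inner links. Define, from the last link to the first,
\[
R_v=\nu'_v\prod_{c\in C_v}(1+R_c)^{-1}.
\]
This is the standard elimination recursion for chordal graphs (see, e.g.,
\cite{rv}). Summing out the last remaining link $c$, with current rate $R_c$,
produces the factor $(1+R_c)\prod_{v\in S_c}(1+R_c)^{-x_v}$, because at most one
link of $S_c$ is active. Hence $R_i$ is the conditional odds that $i$ is active.

For $A\subseteq B$ define
\[
Y(A)=\sum_{v\in A}g_v,\qquad g_v=\ln\bigl((1-p_v)(1+R_v)\bigr).
\]
As $R_v\geq0$, we always have
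\begin{equation}\label{eq:trivial}
e^{Y(A)}\geq\prod_{v\in A}(1-p_v).
\end{equation}
For inner $v$, Lemma \ref{lem:rule} gives $R_v=\frac{p_v}{1-p_v}e^{-Y(C_v)}$, and
so
\begin{equation}\label{eq:g}
e^{g_v}=1-p_v+p_ve^{-Y(C_v)}.
\end{equation}
The conditional throughput of $i$ is therefore
\begin{equation}\label{eq:root}
\frac{\phi_ie^{-Y(C_i)}}{1-\phi_i+\phi_ie^{-Y(C_i)}},
\end{equation}
which lies between $\phi_i$ and $\phi_ie^{-Y(C_i)}$. By averaging, \emph{any bound
on $|Y(C_i)|$ that holds for all outside states also bounds
$|\ln(\theta_i/\phi_i)|$.}

Adjacent links in $C_v$ partly cancel each other's errors. To capture this we
work with sets of links. A \emph{branch at $s$} is a set $A\subseteq C_s$ such
that $C_w\cap C_s\subseteq A$ for all $w\in A$. The set $C_s$ is an example. For
$w\in C_s$ put
\[
D_{s,w}=C_w\setminus C_s.
\]
This is a branch at $w$. Indeed, a link $u\in D_{s,w}$ satisfies $s<u$ and
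$u\notin C_s$, so $C_u\cap C_s=\emptyset$ by \eqref{eq:peo}.

With a branch $A$ we associate a random independent set $I_A$. Mark each
$w\in A$ independently with probability $p_w$. Then scan $A$ in increasing order
and add each marked link to $I_A$ unless one of its neighbors was already added.

\begin{lemma}\label{lem:branch}
If $A$ is a branch at $s$ and $d(s)\leq r-2$, then
\[
e^{Y(A)}=\mathbb{E}\prod_{w\in I_A}e^{-Y(D_{s,w})}.
\]
\end{lemma}
\begin{proof}
We use induction on $|A|$, the empty case being trivial. Let $w$ be the first
link of $A$, and let $A'=A\setminus\{w\}$ and $A''=A'\setminus C_w$. Clearly $A'$
is a branch at $s$. So is $A''$, because \eqref{eq:peo} gives
$C_u\cap C_w=\emptyset$ for $u\in A''$. The link $w$ is inner, and $C_w$ is the
disjoint union of $C_w\cap A'$ and $D_{s,w}$. Thus \eqref{eq:g} yields
\[
e^{Y(A)}=e^{g_w}e^{Y(A')}=(1-p_w)e^{Y(A')}+p_we^{-Y(D_{s,w})}e^{Y(A'')}.
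\]
The expectation obeys the same recursion, since $I_A=I_{A'}$ if $w$ is unmarked
and $I_A=\{w\}\cup I_{A''}$ if $w$ is marked.
\end{proof}

On claw-free graphs the sets $D_{s,w}$ are cliques, and Lemma \ref{lem:branch}
becomes a form of the simplicial clique recursion of Chudnovsky and Seymour
\cite{cs}.

\section{Neighborhood loads below one}\label{sec:load}

\begin{theorem}\label{th:main}
Assume Condition \ref{cond:local} and that $\phi(N[v])\leq\rho<1$ for every inner
link $v$. Then
\[
\left|\ln\frac{\theta_i}{\phi_i}\right|\leq\frac{\rho^{\,r-1}}{1-\rho}.
\]
\end{theorem}

The error at the boundary of $B$ need not be small, so it does not suffice to
linearize the recursion. We instead use a lower and an upper bound that the
recursion maps into each other. One direction rests on the following inequality.

\begin{lemma}\label{lem:key}
Let $A$ be a branch at a link $s$ with $\phi(N[s])<1$. For $w\in A$ put
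$m_w=t_w-\phi_w-\phi(C_w\cap C_s)$. Then $m_w>0$, and for all $a>0$,
\[
\prod_{w\in A}\bigl(1-p_w+p_we^{-am_w}\bigr)\geq\frac1{1+a\phi(A)}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $a_j=\rho^j/(1-\rho)$. We show by induction on $j=0,\ldots,r-1$ that every
branch $A$ at a link $s$ with $d(s)\leq r-1-j$ satisfies
\begin{align}
Y(A)&\geq-\ln\bigl(1+a_j\phi(A)\bigr)&&\text{if $j$ is even},\label{eq:even}\\
Y(A)&\leq a_j\phi(A)&&\text{if $j$ is odd}.\label{eq:odd}
\end{align}

Let $j=0$. For $w\in A$ the clique $S_w$ contains $s$, so it lies in $N[s]$. It is
disjoint from $A_w=\{u\in A:u\geq w\}\subseteq N[s]$. Hence
$t_w\geq1-\rho+\phi(A_w)$ and
\[
1-p_w\geq\frac{1-\rho+\phi(A_w)-\phi_w}{1-\rho+\phi(A_w)}.
\]
The product over $w\in A$ telescopes to $1/(1+a_0\phi(A))$, and
\eqref{eq:trivial} gives \eqref{eq:even}.

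Let $j\geq1$. Each $w\in A$ has $d(w)\leq r-1-(j-1)$. So $w$ is inner and the
induction hypothesis applies to $D_{s,w}$. The load of $w$ equals
$1-m_w+\phi(D_{s,w})$, and $m_w\leq1$. Therefore
$\phi(D_{s,w})\leq\rho-1+m_w\leq\rho m_w$, that is,
\[
a_{j-1}\phi(D_{s,w})\leq a_jm_w.
\]
If $j$ is odd, this gives $e^{-Y(D_{s,w})}\leq1+a_jm_w$. These upper bounds are at
least one and $I_A$ is a subset of the marked links. By Lemma \ref{lem:branch},
\[
e^{Y(A)}\leq\prod_{w\in A}(1+p_wa_jm_w)\leq e^{a_j\phi(A)},
\]
where we used $p_wm_w\leq p_wt_w=\phi_w$. If $j$ is even, we get
$e^{-Y(D_{s,w})}\geq e^{-a_jm_w}$. These lower bounds are at most one, so Lemmas
\ref{lem:branch} and \ref{lem:key} give
\[
e^{Y(A)}\geq\prod_{w\in A}\bigl(1-p_w+p_we^{-a_jm_w}\bigr)
\geq\frac1{1+a_j\phi(A)}.
\]
This completes the induction.

Finally take $s=i$ and $A=C_i$, with $j=r-2$ and $j=r-1$. One of these is even and
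the other odd, so $|Y(C_i)|\leq a_{r-2}\phi(C_i)\leq\rho^{r-1}/(1-\rho)$.
\end{proof}

The bound carries over from the throughputs to the rates.

\begin{corollary}\label{cor:rates}
Suppose that all balls of radius $r\geq2$ in $G$ are chordal and that all
neighborhood loads are at most $\rho$. Let $\rho<\sigma<1$ and
$\delta=\sigma^{r-1}/(1-\sigma)$, and assume $r$ is large enough that
$\rho e^\delta\leq\sigma$. Then the rates $\nu^*$ that achieve $\phi$ exactly
satisfy
\[
\left|\ln\frac{\nu^*_v}{\hat\nu_v}\right|\leq\frac{\sigma^{r-1}}{(1-\sigma)^2}
\quad\text{for all }v.
\]
\end{corollary}
\begin{proof}
For $z\in[-\delta,\delta]^n$ let $\psi_v=\phi_ve^{z_v}$. The loads of $\psi$ are
at most $\sigma$. Let $\theta(z)$ be the throughput vector under the rates
$\hat\nu(\psi)$. By Theorem \ref{th:main}, the continuous map
$z\mapsto(\ln(\psi_v/\theta_v(z)))_v$ sends the cube into itself. By Brouwer's
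theorem it has a fixed point. There $\theta(z)=\phi$, so $\nu^*=\hat\nu(\psi)$.

Expand $-\ln(1-\psi(N[v]))$ as a power series. By inclusion--exclusion in
\eqref{eq:rule}, $\ln(\hat\nu_v(\psi)/\psi_v)$ consists of those terms whose
variables, together with $v$, form a clique. All coefficients are nonnegative.
Hence the derivatives $\partial\ln\hat\nu_v/\partial z_u$ are nonnegative on the
cube, and their sum over $u$ is at most $1+\sigma/(1-\sigma)=1/(1-\sigma)$. The
mean value theorem completes the proof.
\end{proof}

\section{Arbitrary achievable throughputs}\label{sec:all}
We now allow loads above one. Let $b_j(i)$ be the largest number of nodes at depth
$j$ in an induced subgraph of $G$ that is a tree rooted at $i$.

\begin{theorem}\label{th:growth}
Assume Condition \ref{cond:local}. Let $\epsilon,L>0$ be such that
$\phi(K)\leq1-\epsilon$ for all cliques $K\subseteq B$ and $\phi(N[v])\leq L$ for
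all inner $v$. Put
\[
q=e^{-L/\epsilon},\qquad M=\frac{L}{\epsilon q},\qquad
\gamma=M\Big/\ln\frac{e^M-q}{1-q}<1.
\]
Then $|\ln(\theta_i/\phi_i)|\leq M\,b_{r-1}(i)\,\gamma^{r-2}$.
\end{theorem}
\begin{proof}
Since $t_w-\phi_w\geq\epsilon$, we have $p_w\leq\phi_w/\epsilon$ and
$1-p_w\geq e^{-\phi_w/\epsilon}$. For a branch $A$ at an inner link,
\eqref{eq:trivial} thus gives
\begin{equation}\label{eq:q}
e^{Y(A)}\geq\prod_{w\in A}(1-p_w)=\mathbb{P}(I_A=\emptyset)\geq q.
\end{equation}
By \eqref{eq:g}, inner links then satisfy $g_w\leq p_w/q\leq\phi_w/(\epsilon q)$.
So $|Y(A)|\leq M$ for every branch at a link $s$ with $d(s)\leq r-2$.

For a branch $A$ at $s$ define $\beta_0(s,A)=1$ and
\[
\beta_j(s,A)=\max_{I\subseteq A\text{ independent}}\
\sum_{w\in I}\beta_{j-1}(w,D_{s,w}).
\]
We claim that, for $1\leq j\leq r-1$ and $d(s)\leq r-1-j$,
\begin{equation}\label{eq:beta}
|Y(A)|\leq M\gamma^{j-1}\beta_j(s,A).
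\end{equation}
For $j=1$ either $\beta_1(s,A)\geq1$, or $A$ is empty and $Y(A)=0$. For $j\geq2$
let $z=M\gamma^{j-2}\beta_j(s,A)$. By induction the product in Lemma
\ref{lem:branch} lies in $[e^{-z},e^z]$, and by \eqref{eq:q} it equals one with
probability at least $q$. Hence
\[
q+(1-q)e^{-z}\leq e^{Y(A)}\leq q+(1-q)e^z.
\]
The product of these two bounds is at least one, so
$|Y(A)|\leq\ln(q+(1-q)e^z)$. This function of $z$ is convex, vanishes at $0$ and
equals $M$ at $M/\gamma$. It is therefore at most $\gamma z$ for
$z\leq M/\gamma$. For larger $z$ we have $|Y(A)|\leq M\leq\gamma z$. This proves
\eqref{eq:beta}.

It remains to show that $\beta_{r-1}(i,C_i)\leq b_{r-1}(i)$. The maximizing sets
define a rooted tree with $\beta_{r-1}(i,C_i)$ nodes at depth $r-1$, whose nodes
are labeled by links of $B$. Adjacent nodes have adjacent labels. Nodes at
distance two have distinct, nonadjacent labels: siblings belong to an independent
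set, and a link of $D_{s,w}$ is later than $s$ and not in $C_s$.

Now take a shortest path in this tree whose labels do not form an induced path.
It has at least four nodes, and its end labels are equal or adjacent. If they are
equal, the first and the second to last label are adjacent, contrary to
minimality. If they are adjacent, the labels form a hole in $B$, which is
impossible. So no such path exists, and the labels induce a copy of the tree.
\end{proof}

If $G$ is chordal and $\phi\in\Gamma$, we may take $r=n+1$. Then $b_{r-1}(i)=0$
and $\theta_i=\phi_i$, which is the exactness theorem of \cite{vh_free,swamy}.

A graph is claw-free if no node has three pairwise nonadjacent neighbors. Line
graphs, which model node-exclusive interference, are an example. In a unit disk
graph the nodes are points in the plane, and two are adjacent if their distance
is less than one. The experiments of \cite{vh_free} use graphs of this type.

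\begin{corollary}\label{cor:classes}
For each $\epsilon\in(0,1)$ there are $M<\infty$ and $\gamma<1$ such that the
following holds under Condition \ref{cond:local} for all
$\phi\in(1-\epsilon)\Gamma$. The error $|\ln(\theta_i/\phi_i)|$ is at most
$2M\gamma^{r-2}$ if $G$ is claw-free, and at most $(2r-1)^2M\gamma^{r-2}$ if $G$
is a unit disk graph.
\end{corollary}
\begin{proof}
In both classes at most five links of $N[v]$ can be active together, so Theorem
\ref{th:growth} applies with $L=5$. Induced trees of a claw-free graph are paths,
so $b_j(i)\leq2$. In a unit disk graph, the open disks of radius $1/2$ around the
depth $j$ nodes of an induced tree are disjoint and lie within distance $j+1/2$ of
the root. Comparing areas gives $b_j(i)\leq(2j+1)^2$.
\end{proof}

\section{Sharpness}\label{sec:sharp}

\subsection{The load threshold}
A \emph{local rule} of radius $h$ gives each link a positive rate that is
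determined by the subgraph induced by its $h$-hop neighborhood, rooted at the link
and labeled with the targets, up to isomorphism. Such a rule is deterministic and
uses no link identifiers. Formula \eqref{eq:rule} is a local rule of radius one.

\begin{theorem}\label{th:local}
Let $\rho>1$ and $\delta>0$. For every local rule and every $\ell$ there are a
bipartite conflict graph with no cycle shorter than $\ell$ and a vector
$\phi\in\Gamma$ with all neighborhood loads at most $\rho$, such that some link
$i$ obtains
\[
\theta_i<(1/\rho+\delta)\,\phi_i
\]
when all links follow the rule. The maximum degree depends only on $\rho$ and
$\delta$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:local}.
\end{proof}

For $\ell\geq2r+2$ all balls of radius $r$ in these graphs are trees. Conversely,
given loads at most $\rho$ with $\rho>1$, we can apply \eqref{eq:rule} to the
reduced targets $(\sigma/\rho)\phi$, where $0<\sigma<1$. If all balls of radius
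$r$ are chordal, Theorem \ref{th:main} gives every link at least the fraction
$(\sigma/\rho)\exp(-\sigma^{r-1}/(1-\sigma))$ of its target. Letting $r\to\infty$
and then $\sigma\to1$ gives $1/\rho$. In this limit no local rule of any fixed
radius has a better worst-case guarantee than the one-hop formula.

\subsection{The growth of induced trees}
Let $\mathcal{G}$ be a hereditary class of graphs, that is, one closed under
taking induced subgraphs. Let $b_j$ be the supremum of $b_j(i)$ over its graphs
and their links. We assume that $\mathcal{G}$ excludes some induced star, so that
$b_1<\infty$. As $b_{j+k}\leq b_jb_k$, the growth rate
\[
\lambda=\lim_{j\to\infty}b_j^{1/j}=\inf_{j\geq1}b_j^{1/j}
\]
exists. Let $e_r(\epsilon)$ be the supremum of $|\ln(\theta_i/\phi_i)|$ over all
$G\in\mathcal{G}$, all $\phi\in\Gamma$ with $\phi(K)\leq1-\epsilon$ for every
clique $K$, and all links and rates that meet Condition \ref{cond:local}.

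\begin{theorem}\label{th:classes}
For such a class, $\lim_{r\to\infty}e_r(\epsilon)=0$ for every
$\epsilon\in(0,1)$ if and only if $\lambda\leq1$. In that case the convergence is
exponentially fast.
\end{theorem}
\begin{proof}
See Appendix \ref{app:classes}.
\end{proof}

The necessity argument weighs the growth of a tree against the damping along an
edge, in the spirit of Lyons' work on the Ising model \cite{lyons}. It also shows
that the base $\rho$ in Theorem \ref{th:main} cannot be lowered.

\section{Conclusions}\label{sec:conc}
We extended the exactness theorem for the size $n$ clique approximation to error
bounds for links with a chordal $r$-hop neighborhood. The error decays as $\rho^r$
when the neighborhood loads are at most $\rho<1$, and no local rule has a
vanishing worst-case error at any load above one. In classes whose induced trees
grow subexponentially, the decay is exponential at every fixed fraction of
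capacity below one.

Several questions remain. We did not treat the critical load $\rho=1$, or rules
that use randomness or identifiers. The constants in Theorem \ref{th:growth}
deteriorate quickly as $\epsilon\to0$ and are unlikely to be optimal. Finally,
Condition \ref{cond:local} excludes holes close to the link, which are common in
dense random geometric graphs. A bound that tolerates a few such holes would be
useful.

\appendices

\section{Proof of Lemma \ref{lem:key}}\label{app:key}
\begin{proof}
The disjoint sets $S_w$, $\{w\}$ and $C_w\cap C_s$ lie in $N[s]$, so $m_w>0$. The
function
\[
f(t)=\frac{\ln(1+at)}t=\int_0^a\frac{du}{1+ut}
\]
is decreasing and convex for $t>0$.

\emph{Step 1: a scalar inequality.} We show that for $x,b\geq0$, $m>0$ and
$t=x+b+m$,
\begin{equation}\label{eq:scalar}
(x+b)f(t)-bf(t-x)+\ln\Bigl(1-\frac xt+\frac xte^{-am}\Bigr)\geq0.
\end{equation}
Replacing $(x,b,m)$ by $(ax,ab,am)$, we may assume $a=1$. Fix $b$ and $m$ and let
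$\tau=b+m$. As a function of $t\geq\tau$, the left side is
\[
H(t)=(t-m)f(t)-bf(\tau)+\ln\bigl(\tau+(t-\tau)e^{-m}\bigr)-\ln t,
\]
and $H(\tau)=0$. Using $tf'(t)=1/(1+t)-f(t)$ and $\tau+(t-\tau)e^{-m}\leq t$, we
find
\[
tH'(t)\geq Q(m)-(1-e^{-m}),\qquad\text{where }Q(m)=mf(t)+\frac{t-m}{1+t}.
\]
We use the elementary bounds $f(t)\geq2/(2+t)$ and $1-e^{-m}\leq2m/(2+m)$. If
$m\leq2$, then $2m/(2+m)\leq1$ and
\[
Q(m)-\frac{2m}{2+m}\geq(t-m)\left(\frac1{1+t}-\frac{2m}{(2+m)(2+t)}\right)\geq0.
\]
If $m>2$, then $t>2$. For fixed $t$ the function $Q$ is increasing, because
$f(t)\geq1/(1+t)$. So $Q(m)\geq Q(2)\geq1$ by the previous case. In both cases
$H'(t)\geq0$, which proves \eqref{eq:scalar}.

\emph{Step 2: a potential function.} For a branch $A$ at $s$ and $c\in A$, put
\[
T_c(A)=1-\phi(S_c\setminus A),\qquad\Phi(A)=\sum_{c\in A}\phi_cf(T_c(A)).
\]
We show by induction on $|A|$ that
\begin{equation}\label{eq:pot}
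\sum_{w\in A}\ln\bigl(1-p_w+p_we^{-am_w}\bigr)\geq-\Phi(A).
\end{equation}
Let $w$ be the first link of $A$, and let $A'=A\setminus\{w\}$, which is again a
branch at $s$. Write $x=\phi_w$, $t=t_w$, $m=m_w$ and
$b=\phi(C_w\cap A)=\phi(C_w\cap C_s)$. Then $t=x+b+m$ and $T_w(A)=t$.

For $c\in A'\setminus C_w$ we have $T_c(A')=T_c(A)$. For $c\in C_w\cap A$ we have
$T_c(A')=T_c(A)-x$, and we claim that $T_c(A)\geq t$. To see this, let
$u\in S_c\setminus A$. The clique $S_c$ contains $s$, $w$ and $u$. If $u>w$, then
$u\in C_w\cap C_s\subseteq A$, a contradiction. Hence $u\in S_w$. Thus
$S_c\setminus A\subseteq S_w$, which proves the claim.

By convexity $f(T-x)-f(T)$ is nonincreasing in $T$. Therefore
\begin{align*}
\Phi(A)-\Phi(A')&\geq xf(t)-b\bigl(f(t-x)-f(t)\bigr)\\
&\geq-\ln\bigl(1-p_w+p_we^{-am}\bigr),
\end{align*}
where the last step is \eqref{eq:scalar} with $p_w=x/t$. This proves
\eqref{eq:pot}.

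\emph{Step 3.} Let $A$ be nonempty. For $c\in A$ the sets $S_c\setminus A$ and $A$
are disjoint subsets of $N[s]$, so $T_c(A)\geq\phi(A)$. As $f$ is decreasing,
$\Phi(A)\leq\phi(A)f(\phi(A))=\ln(1+a\phi(A))$. Together with \eqref{eq:pot} this
proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{th:local}}\label{app:local}
\begin{proof}
Let $h$ be the radius of the rule. We may increase $\ell$, so assume it is even
and at least $2h+4$. Choose an integer $d\geq2$ with $\rho/(d+2)<1/2$ and
$(d+2)/(\rho(d+1))<1/\rho+\delta$. All graphs below are bipartite with maximum
degree $d+1$, and all targets equal $\rho/(d+2)$. The loads are then at most
$\rho$. Moreover $\phi\in\Gamma$, because the convex hull of $\Omega$ contains
$[0,1/2]^n$ for a bipartite graph.

\emph{The graphs.} We use two rooted gadgets. The gadget $T$ is the complete
$d$-ary tree of depth $2h+1$. The gadget $U$ starts from a cycle of length $\ell$,
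one node of which is the root. The root is joined to the roots of $d-2$ copies of
$T$, and each other cycle node to the roots of $d-1$ copies. For a chosen gadget,
$G_k$ consists of a center $i$ joined to the roots of $d+1$ complete $d$-ary trees
of depth $k$, with each leaf identified with the root of its own copy of the
gadget.

No cycle of $G_k$ is shorter than $\ell$, and all nodes have degree $d+1$ except
the leaves of the copies of $T$. The links at distance at least $h$ from all these
leaves see the same regular tree, so they receive the same rate $\nu$. The $h$-hop
neighborhood of any other link lies inside one copy of $T$. Hence all copies of
$T$ carry the same rates, for both gadgets and all $k$.

\emph{Choosing the gadget.} Let $F(x)=\nu/(1+x)^d$ and let $x^*>0$ be its fixed
point. For each gadget consider the odds that its root is active when the gadget
is run in isolation with these rates. We claim that at least one of the two odds
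differs from $x^*$.

Suppose the odds for $T$ equal $x^*$. Summing out a copy of $T$ divides the rate
of the node it is joined to by $1+x^*$. In $U$ this leaves a cycle with rate
$x^*(1+x^*)^2$ at the root and $\mu=x^*(1+x^*)$ elsewhere. The normalizing
constant $P_m$ of a path of $m$ links with rate $\mu$ satisfies $P_0=1$,
$P_1=1+\mu$ and $P_m=P_{m-1}+\mu P_{m-2}$. Hence
\[
P_m=\frac{(1+x^*)^{m+2}-(-x^*)^{m+2}}{1+2x^*}.
\]
With $\zeta=-x^*/(1+x^*)$, the odds for $U$ are
\[
x^*(1+x^*)^2\frac{P_{\ell-3}}{P_{\ell-1}}
=x^*\,\frac{1-\zeta^{\ell-1}}{1-\zeta^{\ell+1}}.
\]
This differs from $x^*$ because $0<|\zeta|<1$. Fix a gadget with odds
$x_0\neq x^*$.

\emph{The throughput of the center.} Put $x_{k+1}=F(x_k)$. In $G_k$ the center has
odds $\nu/(1+x_k)^{d+1}=x_{k+1}/(1+x_k)$, so
\[
\theta_i=\frac{x_{k+1}}{1+x_k+x_{k+1}}.
\]
The map $F\circ F$ is increasing and bounded. The even and the odd subsequence
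therefore converge. Call their limits $y\leq z$, so that $F(y)=z$ and $F(z)=y$. We
claim that $y\leq1/(d-1)$.

If $y<z$, then $y/(1+y)^d=z/(1+z)^d$. The function $x/(1+x)^d$ is strictly
decreasing for $x\geq1/(d-1)$, so the claim holds. If $y=z$, then $x_k\to x^*$,
while $x_k\neq x^*$ for all $k$ since $F$ is injective. This forces
$|F'(x^*)|=dx^*/(1+x^*)\leq1$, which again gives the claim.

Along one parity of $k$ we conclude that
\[
\theta_i\to\frac y{1+y+z}\leq\frac y{1+2y}\leq\frac1{d+1}.
\]
By the choice of $d$, we get $\theta_i/\phi_i<1/\rho+\delta$ for some $k$.
\end{proof}

\section{Proof of Theorem \ref{th:classes}}\label{app:classes}
\begin{proof}
For $\phi\in\Gamma$ all neighborhood loads are at most $L=\max(b_1,1)$. Theorem
\ref{th:growth} gives $e_r(\epsilon)\leq Mb_{r-1}\gamma^{r-2}$, which decays
exponentially when $\lambda\leq1$.

Now let $\lambda>1$. Choose $\varphi<1/2$ with
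$p=\varphi/(1-\varphi)>1/\lambda$, and put $\epsilon=1-2\varphi$. For each $k$ the
class contains a rooted tree with at least $\lambda^k$ nodes at depth $k$. After
pruning we may assume these nodes are its only leaves. Give all links the target
$\varphi$. Let the leaves use the rate $2p/(1-p)$ and all other links
\eqref{eq:rule}. Order the links by depth, and put $y_v=-\ln2$ at the leaves and
$y_v=Y(C_v)$ elsewhere. By \eqref{eq:g} and the choice of the leaf rates, every
node that is not a leaf satisfies
\[
y_v=\sum_{c\in C_v}\ln\bigl(1-p+pe^{-y_c}\bigr).
\]
All $y_v$ at the same depth have the same sign. Let
$\chi(y)=-\ln(1-p+pe^{-y})$ for $y\geq0$. This function is strictly increasing,
with $\chi(0)=0$ and $\chi'(0)=p$. By Jensen's inequality
$\chi(y)\leq py\leq\ln(1-p+pe^y)$, so
\begin{equation}\label{eq:amp}
|y_v|\geq\sum_{c\in C_v}\chi(|y_c|).
\end{equation}
Choose $\kappa\in(1/\lambda,p)$ and $\eta>0$ such that $\chi(y)\geq\kappa y$ on
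$[0,\eta]$.

Suppose that $e_r(\epsilon)\to0$. The subtree below a node $v$ of height $r\geq2$
belongs to $\mathcal{G}$. Applying the same construction to this subtree gives an
instance of Condition \ref{cond:local} in which, by \eqref{eq:root}, the root has
throughput $\varphi e^{-y_v}/(1-\varphi+\varphi e^{-y_v})$. Hence there is an
$r_0$, independent of $k$, such that $|y_v|\leq\eta$ at all heights $r\geq r_0$.

For $k\geq r_0$ there are at least $\lambda^k/b_{r_0}$ nodes of height $r_0$. By
\eqref{eq:amp} each has $|y_v|\geq c_0$, where $c_0>0$ is the $r_0$-th iterate of
$\chi$ at $\ln2$. Applying \eqref{eq:amp} on the remaining levels shows that the
root has
\[
|y|\geq c_0\,\kappa^{k-r_0}\lambda^k/b_{r_0}.
\]
This exceeds $\eta$ for large $k$, a contradiction.
\end{proof}

Finally, apply the same construction to complete $d$-ary trees with
$\varphi=\rho/(d+2)$ and $\rho<1$. Let $y^{(r)}\neq0$ be the value at height $r$.
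Theorem \ref{th:main} gives $y^{(r)}\to0$, and \eqref{eq:amp} then gives
$\liminf_r|y^{(r+1)}/y^{(r)}|\geq dp$. Since $dp\to\rho$ as $d\to\infty$, Theorem
\ref{th:main} holds with no base smaller than $\rho$.

\end{document}
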